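# One Swap Suffices: A Short Proof of the Lethal Dose Bounds on Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoning attack edits a training set in order to change what is learned from it. Wang, Levine and Feizi conjectured that the fraction of poisoned data a task can withstand is inversely proportional to the number of clean samples it requires. Their main theorem concerns $k$-way isotropic Gaussian classification with a margin parameter $\Delta$: accurate prediction needs $\Omega(k/\Delta)$ clean samples, and poisoning an $O(\Delta/k)$ fraction of the data defeats every plausible learner. We prove both bounds from first principles with **one attack**, which exchanges the distances from the test point to its two nearest class centers. The proof has three short steps and needs no limit, no Gaussian computation and no reduction to a testing problem. The same reasoning gives all their other clean and poisoned learning bounds. Separately, we show that the two Gaussian bounds do not imply the conjecture, which already fails for two Gaussians on a line.

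## 1 Introduction

Training data often come from sources that the learner cannot trust. In the data poisoning threat model, an adversary inserts and removes training samples so that the resulting model errs on a chosen input.

The **Lethal Dose Conjecture** of Wang, Levine and Feizi [1] proposes a price for such an attack. If a prediction takes $n$ clean samples to learn, then $O(N/n)$ edits to a training set of size $N$ should destroy it. The theory in [1] passes through two discrete examples and two theorems on distribution discrimination. It culminates in the following result (Lemmas 6 and 7 of [1]), which we call the main theorem.

> **Lethal Dose Bounds (informal).** In $k$-way isotropic Gaussian classification with margin parameter $\Delta$, every plausible learner needs $\Omega(k/\Delta)$ clean samples to be accurate. An expected $O(\Delta/k)\cdot N$ edits bring its accuracy down to $1/k$.

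The original proof treats the two halves separately. One half moves the nearest center outward, reduces learning to a test between two Gaussians, and takes a limit. The other moves the second nearest center inward and takes another limit. This suggests a question:

- **Can a single construction prove both halves?**

It can. Put the nearest center at the distance of the second nearest, and the second nearest at the distance of the nearest. The optimal label changes and stays unique, so there is no tie to break. Each center moves by exactly the distance that defines $\Delta$, so there is nothing to estimate. Finally, the resulting attack usually leaves a small training set untouched, which gives the clean bound.

This paper contributes:

- A self-contained proof of the main theorem, with explicit constants and a weaker assumption on learners (Theorem 2; **the whole proof is Appendix A**);
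- Proofs of Lemmas 1–4 and Theorems 1–2 of [1] by the same reasoning, in one paragraph for each group;
- Two facts about the scope of the theorem, neither used in its proof: the Gaussian learner class of [1] is empty for $k\ge3$, and the conjecture itself fails for $k=2$.

## 2 Related Work

The closest work is [1], which contains the only earlier proof of the main theorem that we know. We keep its strategy of making poisoned data look like clean data from another plausible distribution. Our exchange of distances is modeled on the exchange of labels in its Appendix B. Wang and Feizi [2] and Suya et al. [3] discuss the conjecture in relation to aggregation defenses and to indiscriminate attacks. Gao et al. [4], Hanneke et al. [5] and Chornomaz et al. [6] study targeted poisoning in the PAC framework.

Our general tools are classical. Comparing two nearby distributions is Le Cam's two-point method [7], which is standard in robust statistics [8, 9]. The keep-or-redraw rule in our attack is the textbook maximal coupling [10, Proposition 4.7], which [1] cites and we write out. Claim 1 is the usual coupling inequality with a union bound. We claim no novelty for these tools or for Theorem 1. The simplification comes from the choice of the second distribution and from deducing the clean bound from the attack.

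Section 7 also has classical precedents. Lehmann [11] showed that unbiased tests can fail to exist for multiparameter hypotheses. The sample complexity of testing is governed by Hellinger distance, while tolerance to contamination is governed by total variation; see Vallinayagam et al. [12] for a recent account. Proposition 2 exhibits this gap within the model of [1].

## 3 Background and Notation

**Classification Problem:** We follow the notation of [1]. Inputs lie in $X$, labels lie in a set $Y$ of size $k\ge2$, and $P$ is a distribution on $X\times Y$. For a test input $x_0$, the optimal label is $y_0=\arg\max_y P(y\mid x_0)$.

**Learner:** A possibly randomized learner $f$ turns a training set $D$ into a classifier $f_D$. Each task specifies a class $\mathcal F$ of plausible learners. All maps are measurable.

**Clean Learning:** The learner receives $D_n\sim P^n$ with $n\ge1$. Its accuracy is $\Pr[f_{D_n}(x_0)=y_0]$.

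**Poisoned Learning:** The learner receives $T(D_N)$, where $D_N\sim P^N$. As in [1], the transform $T$ may be randomized and may depend on $P$, $x_0$, $f$ and $N$. The attack size $|T(D_N)-D_N|$ counts insertions and removals, so replacing one sample costs at most 2.

**Total Variation Distance:** For distributions $U,V$ with densities $u,v$,
$$\delta(U,V)=\max_A|U(A)-V(A)|=\int(u-v)_+=\int(v-u)_+ .$$
The integrals agree because $\int u=\int v$, and the maximum is attained at $A=\{u>v\}$.

## 4 One Attack, Two Bounds

### 4.1 The Principle

Say that $T$ has *rate* $\varepsilon$ if it only replaces samples, and each sample of $D_N$ is replaced with probability at most $\varepsilon$.

**Claim 1.** *If $T$ has rate $\varepsilon$, then $\mathbb E|T(D_N)-D_N|\le2\varepsilon N$, and every $[0,1]$-valued function $h$ satisfies*
$$\mathbb E\,h(D_N)\le \mathbb E\,h(T(D_N))+\varepsilon N .$$

Indeed, the expected number of replacements is at most $\varepsilon N$. The probability of any replacement is therefore at most $\varepsilon N$, and without a replacement the two values of $h$ agree.

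**Intuitively**, an attack of rate $\varepsilon$ rarely touches a training set much smaller than $1/\varepsilon$. If it succeeds anyway, the learner was already failing on clean data.

### 4.2 Applying the Principle in Examples

**Definition 1 (Bijection Uncovering [1]).** Inputs are uniform on a set of size $k$ and are labeled by an unknown bijection onto $Y$. Let $T_{y\leftrightarrow y'}$ exchange the labels $y$ and $y'$ throughout a training set. A learner is plausible if, for all $D,y,y'$,
$$\Pr[f_D(x_0)=y]=\Pr[f_{T_{y\leftrightarrow y'}(D)}(x_0)=y'].\tag{1}$$

**Definition 2 (Instance Memorization [1]).** Inputs are uniform on a set of size $m$ and are labeled by an unknown map into $Y$. Plausibility is again defined by (1), but $T_{y\leftrightarrow y'}$ now acts only on samples with input $x_0$.

**Lemma 1 (Clean and Poisoned Learning of the Discrete Tasks).** *Let $\varepsilon=2/k$ in Bijection Uncovering and $\varepsilon=1/m$ in Instance Memorization. Let $f\in\mathcal F$.*

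- *If $f$ has accuracy at least $\tau$ with $n$ clean samples, then $n\ge(\tau-1/k)/\varepsilon$.*
- *For every $N$, some attack of expected size at most $2\varepsilon N$ leaves $f$ with accuracy at most $1/k$.*

The proof is in Appendix B. This lemma contains Lemmas 1–4 of [1].

## 5 Recovering Distribution Discrimination

The two discrimination theorems of [1] are related in the same way: the poisoned statement implies the clean one.

**Theorem 1.** *Let $U,V$ be distributions on a common space.*

- *Every $[0,1]$-valued $h$ satisfies $\mathbb E_{D\sim U^n}h(D)-\mathbb E_{D\sim V^n}h(D)\le n\,\delta(U,V)$.*
- *Some randomized transform carries $U^N$ to $V^N$ and alters exactly $\delta(U,V)\,N$ samples in expectation.*

The proof is in Appendix C. These are Theorems 1 and 2 of [1], where the proof of the latter counts each replacement as one edit. The next section does not rely on them.

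## 6 Proving the Bounds in Isotropic Gaussian Classification

**Definition 3 (Isotropic Gaussian Classification [1]).** In a plausible distribution, the label $y$ is uniform on $Y$ and the input is drawn from $\mathcal N(\mu_y,I)$, with arbitrary centers $\mu_y\in\mathbb R^d$. A learner belongs to $\mathcal F$ if the following hold for every sample size, every plausible distribution and every $x_0$ with a unique optimal label:

- it predicts the optimal label with probability greater than $1/k$;
- it predicts each other label with probability at most $1/k$.

We need only the second condition, and its threshold can be arbitrary. Let $\mathcal F_\beta$ be the class of learners satisfying the second condition with $\beta$ in place of $1/k$. Thus $\mathcal F\subseteq\mathcal F_{1/k}$.

Since $P(y\mid x_0)\propto e^{-\|x_0-\mu_y\|^2/2}$, the optimal label is that of the nearest center. Put $d_y=\|x_0-\mu_y\|$ and number the labels so that
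$$d_1<d_2\le\dots\le d_k,\qquad y_0=1 .$$
(If $d_1=d_2$, then $y_0$ is not uniquely defined. A remark in Appendix A covers that case.) As in [1], $\Delta$ is the total variation distance between two Gaussians with covariance $I$ whose centers are $d_2-d_1$ apart.

**Theorem 2 (Clean and Poisoned Learning of Isotropic Gaussian Classification).** *For all $k\ge2$, $d\ge1$ and $\beta\in[0,1]$:*

- *If some $f\in\mathcal F_\beta$ has $\Pr[f_{D_n}(x_0)=y_0]\ge\tau$, then*
$$n\ge\frac{\tau-\beta}{2}\cdot\frac k\Delta .$$
- *There is one transform $T$ such that, for every $N$ and every $f\in\mathcal F_\beta$,*
$$\Pr[f_{T(D_N)}(x_0)=y_0]\le\beta\qquad\text{and}\qquad\mathbb E|T(D_N)-D_N|\le\frac{4\Delta}{k}\,N .$$

Taking $\beta=1/k$ and $\tau\in(1/2,1)$ gives Lemmas 6 and 7 of [1] in full. The closed form printed for $\Delta$ in [1] is larger than the distance it defines, so the bounds also hold under that reading.

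The proof is in Appendix A. **Intuitively**, the adversary slides two centers along their rays from $x_0$ until they have traded distances. Each of the two classes holds a $1/k$ share of the data, and imitating its move takes a $\Delta$ share of that class. The attack therefore has rate $2\Delta/k$, and the principle of Section 4.1 gives both bounds.

The table shows what has been removed from the original argument.

| | Appendices E–H of [1] | Appendix A |
|---|---|---|
| Alternative distributions | two one-parameter families | one distribution |
| Limits | two | none |
| Continuity of the Gaussian distance in the shift | needed for both limits | not needed |
| Reduction to a test with a random number of samples | needed for the clean bound | not needed |
| Maximal coupling | cited, applied in two theorems | written out, applied once |
| $d_1=0$ | both constructions need repair | included |
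| $d_2=d_3$ | the clean construction leaves a tie | included |

Moving two centers costs a factor of 2 in the number of replaced samples, which does not affect the statements of [1].

## 7 Implications for the Conjecture

### 7.1 Which Learners Are Covered

Our reason for allowing a general $\beta$ is the following proposition. Let $r$ be the radius nearest neighbors learner, studied as a defense by Jia et al. [13]. It predicts the most frequent label among samples within distance 1 of $x_0$, breaking ties uniformly.

**Proposition 1.** *In Isotropic Gaussian Classification, $\mathcal F$ is empty for $k\ge3$. For every $k$, the learner $r$ lies in $\mathcal F_{1/2}$ and its accuracy tends to 1. For $k=2$, it lies in $\mathcal F$.*

The proof is in Appendix D. So the original statement has content only for two classes, while Theorem 2 with $\beta=1/2$ has content for every $k$.

### 7.2 The Two Bounds Do Not Imply the Conjecture

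To pass from an attack of size $O(\Delta N/k)$ to one of size $O(N/n)$, one needs an *upper* bound $n=O(k/\Delta)$. The main theorem supplies a lower bound. No proof can close this gap.

**Proposition 2.** *Let $k=2$, $d=1$, $x_0=0$, $\mu_1=1$ and $\mu_2=1+g$, where $0<g\le1$. Fix $\tau\in(1/2,1)$.*

- *The least $n$ at which some $f\in\mathcal F$ has accuracy at least $\tau$ is finite and satisfies $n\ge g^{-2}\log\big(1+(\tau-\tfrac12)^2\big)$.*
- *For $N\ge(48/g)^2$, every attack that leaves $r$ with accuracy at most $1/2$ has expected size at least $gN/48$.*

The proof is in Appendix E. As $g\to0$, the required attack size exceeds $N/n$ by an unbounded factor. Hence the formal conjecture in Section 4.1 of [1] is false, even if its constant may depend on $\tau$, $k$ and $d$.

## 8 Conclusion

Exchanging two distances proves both Gaussian bounds of Wang, Levine and Feizi, and exchanging two labels proves their discrete bounds. In each case the clean bound follows from the attack by a union bound. The stronger statement, that the lethal dose is always $O(N/n)$ for the true sample complexity $n$, does not hold.

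## References

[1] W. Wang, A. Levine and S. Feizi. Lethal Dose Conjecture on data poisoning. NeurIPS, 2022. arXiv:2208.03309.

[2] W. Wang and S. Feizi. On practical aspects of aggregation defenses against data poisoning attacks. arXiv:2306.16415, 2023.

[3] F. Suya, X. Zhang, Y. Tian and D. Evans. What distributions are robust to indiscriminate poisoning attacks for linear learners? arXiv:2307.01073, 2023.

[4] J. Gao, A. Karbasi and M. Mahmoody. Learning and certification under instance-targeted poisoning. arXiv:2105.08709, 2021.

[5] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel and S. Moran. On optimal learning under targeted data poisoning. NeurIPS, 2022. arXiv:2210.02713.

[6] B. Chornomaz, Y. Koren, S. Moran and T. Waknine. Agnostic learning under targeted poisoning: optimal rates and the role of randomness. arXiv:2506.03075, 2025.

[7] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

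[8] D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 1988.

[9] M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's ε-contamination model. *Electron. J. Statist.* 10:3752–3774, 2016.

[10] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

[11] E. L. Lehmann. Testing multiparameter hypotheses. *Ann. Math. Statist.* 23:541–552, 1952.

[12] S. Vallinayagam, A. Pensia and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.

[13] J. Jia, Y. Liu, X. Cao and N. Z. Gong. Certified robustness of nearest neighbors against data poisoning and backdoor attacks. AAAI, 2022.

## A Proof of Theorem 2

*Proof.* **Swap.** For $y=1,2$, write $\mu_y=x_0+d_ye_y$ with $e_y$ a unit vector. Let $P'$ be the plausible distribution with
$$\mu_1'=x_0+d_2e_1,\qquad \mu_2'=x_0+d_1e_2,$$
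and all other centers unchanged. Its unique optimal label at $x_0$ is 2. Two classes of weight $1/k$ have each moved by $d_2-d_1$, so the densities $p,p'$ of $P,P'$ satisfy
$$\varepsilon:=\int(p-p')_+=\int(p'-p)_+=\frac{2\Delta}{k}.$$

**Poisoned bound.** Independently for each sample $z$, let $T$ keep $z$ with probability $\min\{1,p'(z)/p(z)\}$, and otherwise redraw it from the density $(p'-p)_+/\varepsilon$. A sample is redrawn with probability $\int(p-p')_+=\varepsilon$, so the output has density $\min\{p,p'\}+(p'-p)_+=p'$.

Thus $T(D_N)$ is distributed as a clean training set from $P'$, where label 1 is not optimal. For every $N$ and every $f\in\mathcal F_\beta$,
$$\Pr[f_{T(D_N)}(x_0)=1]\le\beta,\qquad \mathbb E|T(D_N)-D_N|\le2\varepsilon N=\frac{4\Delta}kN .$$

**Clean bound.** Apply the same attack with $N=n$:
$$\tau\le\Pr[f_{D_n}(x_0)=1]\le\Pr[f_{T(D_n)}(x_0)=1]+\Pr[T(D_n)\ne D_n]\le\beta+\frac{2\Delta}{k}\,n.\qquad\blacksquare$$

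**Remark on ties.** Suppose one allows $d_1=d_2$ and declares $y_0=1$, so that $\Delta=0$. Obtain $P'$ by moving every center except $\mu_2$ a distance $\eta>0$ farther from $x_0$. The last two steps bound the clean accuracy by $\beta+n\,\delta(P,P')$, which tends to $\beta$ as $\eta\to0$. So no sample size reaches an accuracy $\tau>\beta$, and the identity attack suffices.

## B Proof of Lemma 1

*Proof.* Fix $f$ and $N$. Let $y_1$ be a least likely value of $f_{D_N}(x_0)$, and let $T=T_{y_1\leftrightarrow y_0}$, which is the identity if $y_1=y_0$. Averaging (1) over $D_N$ gives
$$\Pr[f_{T(D_N)}(x_0)=y_0]=\Pr[f_{D_N}(x_0)=y_1]\le1/k .$$
In Bijection Uncovering, $T$ touches only samples labeled $y_0$ or $y_1$. In Instance Memorization, it touches only samples with input $x_0$. In both tasks it has rate $\varepsilon$. Claim 1 bounds its expected size by $2\varepsilon N$ and, with $h(D)=\Pr[f_D(x_0)=y_0]$, bounds the clean accuracy by $1/k+\varepsilon N$. Taking $N=n$ gives the clean bound. $\blacksquare$

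## C Proof of Theorem 1

*Proof.* If $U=V$, use the identity. Otherwise let $p,p'$ be the densities of $U,V$ with respect to $U+V$, and let $\varepsilon=\delta(U,V)$. The keep-or-redraw rule of Appendix A uses nothing about Gaussians, so it carries $U^N$ to $V^N$ and redraws each sample with probability $\varepsilon$. Every redraw alters the sample, because it moves from $\{p>p'\}$ to $\{p'>p\}$. This proves the second statement, and Claim 1 then gives the first. $\blacksquare$

## D Proof of Proposition 1

*Proof.* **Emptiness.** Suppose $k\ge3$ and $f\in\mathcal F$. Take $x_0=0$, a unit vector $e$, and centers $\mu_1=e$, $\mu_2=se$, $\mu_3=te$ and $\mu_y=3e$ for $y>3$. Set
$$H(s,t)=\Pr[f_{D_1}(0)=1]-1/k .$$
Conditioning on the label of the single sample gives $H(s,t)=a(s)+b(t)$, where $a$ and $b$ are continuous by dominated convergence. Hence
$$H(1,1)+H(2,2)=H(1,2)+H(2,1).$$
Definition 3 gives $H(s,t)>0$ for $s,t>1$. It also gives $H(s,2)\le0$ and $H(2,s)\le0$ for $0<s<1$. By continuity, the left side above is positive and the right side is not, a contradiction.

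**The learner $r$.** Let $q(t)=\Pr[\|Z+te\|\le1]$ with $Z\sim\mathcal N(0,I)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Given the component of $Z$ orthogonal to $e$, the event has probability $\Phi(\rho-t)-\Phi(-\rho-t)$, where $\rho\ge0$ does not depend on $t$ and is positive with positive probability. The derivative $\varphi(t+\rho)-\varphi(t-\rho)$ is negative for $\rho,t>0$. So $q$ is strictly decreasing on $[0,\infty)$.

Let $c_y$ count the samples with label $y$ within distance 1 of $x_0$. Together with the number of remaining samples, these counts are multinomial, and cell $y$ has probability $\pi_y=q(d_y)/k$. Suppose label 1 is uniquely optimal and $y\neq1$, so that $\pi_1>\pi_y$.

Label $y$ can win only on count vectors with $c_y\ge c_1$. Exchanging these two counts multiplies the probability of the vector by $(\pi_1/\pi_y)^{c_y-c_1}\ge1$, and gives label 1 the winning chance that $y$ had. Summing over count vectors shows that $r$ predicts 1 more often than $y$; the inequality is strict because of the vector with $c_y=n$.

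So $y$ is predicted with probability less than $1/2$. This gives $r\in\mathcal F_{1/2}$, and $r\in\mathcal F$ when $k=2$. The accuracy tends to 1 by the law of large numbers. $\blacksquare$

## E Proof of Proposition 2

*Proof.* **Clean learning.** Proposition 1 shows that $n$ is finite. Let $f\in\mathcal F$ have accuracy at least $\tau$ with $n$ samples, and put $h(D)=\Pr[f_D(0)=1]$. Let $P'$ exchange the two centers, let $\mathbb E'$ denote expectation under $(P')^n$, and let $L=dP^n/d(P')^n$.

Completing the square gives $\int\varphi(x-a)^2/\varphi(x-b)\,dx=e^{(a-b)^2}$, so $\mathbb E'L^2=e^{ng^2}$. Also $\mathbb E'L=1$, and $\mathbb E'h\le1/2$ because $f\in\mathcal F$. By Cauchy–Schwarz,
$$\tau-\tfrac12\le\mathbb E'[(L-1)h]\le\sqrt{e^{ng^2}-1},$$
which rearranges to the stated bound.

**Poisoned learning.** In the notation of Appendix D, let $S(D)=c_1-c_2$. Then $S(D_N)$ is a sum of $N$ independent variables in $\{-1,0,1\}$, each with mean $\gamma=(q(1)-q(1+g))/2$. In particular, its variance is at most $N$. For $t\in[1,2]$,
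$$-q'(t)=\varphi(t-1)-\varphi(t+1)\ge\varphi(1)-\varphi(2)>1/6,$$
so $\gamma\ge g/12$.

Suppose $T$ leaves $r$ with accuracy at most $1/2$. Since $r$ predicts 1 whenever $S>0$, the event $A=\{S(T(D_N))\le0\}$ has probability at least $1/2$. Each insertion or removal changes $S$ by at most 1, so on $A$ the attack size is at least $S(D_N)$. Therefore
$$\mathbb E|T(D_N)-D_N|\ \ge\ \mathbb E[S(D_N)\mathbf 1_A]\ \ge\ \frac{\gamma N}2-\mathbb E|S(D_N)-\gamma N|\ \ge\ \frac{gN}{24}-\sqrt N .$$
For $N\ge(48/g)^2$, this is at least $gN/48$. $\blacksquare$
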